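# CHF: NEAR-OPTIMAL GLOBALLY CONVERGENT FILTERS OF EVERY DEGREE FOR FIXED-POINT ACCELERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast a fixed-point scheme can be locally if it must also converge globally. We consider all memoryless schemes with $n\ge2$ operator evaluations per step and arbitrary fixed real coefficients. For every admissible Jacobian spectrum, the best local factor $q_n$ of a globally convergent scheme satisfies
$$1-\Gamma_n\le q_n^2\le \frac1{1+\Gamma_n},$$
where $\Gamma_n$ is the value of an explicit one-dimensional concave problem. The lower bound comes from an inequality for polynomials bounded on the disk. The upper bound is achieved by the corrected Halpern filter (CHF), a two-parameter scheme that also has a global linear rate for nonlinear maps. For firmly nonexpansive maps with spectral radius $\rho\to1$, the optimal speedup over Picard iteration lies between $2-1/n$ and $n$, and both constants are sharp. With two evaluations this range is $[3/2,2]$, against $[1,9/8]$ for phase-aware polynomial filtering. We also find the exact minimax two-evaluation factor, $\rho^2/(1+\rho-\rho^2)$ for $\rho\ge1/2$.

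## 1 INTRODUCTION

Proximal and splitting methods iterate a firmly nonexpansive (FNE) map $T$. They converge from any starting point, but slowly when the Jacobian $G$ at the solution has spectral radius $\rho$ close to one. A polynomial filter recombines $n$ evaluations of $T$ in order to improve on the factor $\rho^n$ of $n$ plain steps.

Zheng, Liang & Yang (2027) study the filter $\alpha I+(1-\alpha)T^2$, called phase-aware polynomial filtering (PAPF). Their Theorem 2, the two-step case of a criterion of Ha & Kim (2022), says that some $\alpha\in(0,1)$ improves on $T^2$ exactly when all dominant eigenvalues $\rho e^{i\theta_j}$ have $\cos2\theta_j<\rho^2$. For FNE maps they bound the speedup by a quantity tending to $9/8$ as $\rho\to1$, and they list higher-degree averaged filters as future work.

These results decide whether one family helps. We determine how much can be gained by *any* globally convergent scheme with fixed coefficients and the same cost. Our bounds hold for every degree and for the full spectrum, and they contain no unspecified constants. For FNE maps they locate the optimal speedup within a factor $1/(1-n^2(1-\rho^2))$ whenever the denominator is positive. In particular, global convergence on FNE maps forces neither the phase condition nor the $9/8$ cap.

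**Related work (sources of the techniques in App. A).** PAPF is Lookahead (Zhang et al., 2019) with two inner steps. Ha & Kim (2022) and Sanyal et al. (2026) analyze and tune Lookahead of any length through the Jacobian spectrum, within that family. The most general improvement criterion we know is due to Lerman & Zhang (2026, Thm. 4.1). For normal $G$, a real polynomial of degree at most $n$ with $p(1)=1$ and $\|p(G)\|<\rho^n$ exists iff no probability distribution on the dominant phases has cosine moments $\rho,\dots,\rho^n$. That criterion does not give the optimal gain or impose global convergence. Chebyshev filters give optimal gains on real spectral intervals; see Zheng & Chen (2026) for nonlinear maps.

Halpern iteration minimizes the worst-case residual (Lieder, 2021; Park & Ryu, 2022), as does averaging of reflections among polynomial methods (Jia et al., 2026). Restarting turns this into a linear rate under an error bound (Lu & Yang, 2024). These guarantees concern classes of problems, whereas our lower bound applies to each individual spectrum. Park & Ryu (2022) also obtain a limiting twofold speedup for resolvents of strongly monotone operators. That class excludes the non-real eigenvalues on the boundary of the FNE disk, which our guarantee covers.

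### 1.1 Contributions

1. **The best local factor.** Theorem 2 bounds the optimal factor from both sides, and the bounds agree to first order in $\Gamma_n$.
2. **A scheme that achieves it.** CHF converges for every nonexpansive map with a fixed point. Under a nonlinear version of the spectral condition, its rate holds globally and without differentiability (Theorem 1).
3. **Sharp constants for FNE maps.** The limiting optimal speedup is at least $2-1/n$ whatever the phases. The exact cap on the factor is $\cos(n\arccos\rho)$ (Proposition 3). At degree two we solve the minimax problem exactly (Proposition 4).
4. **A limit on adaptivity.** Switching among globally convergent $n$-call schemes cannot improve the constant $2-1/n$ (Proposition 5).

## 2 PRELIMINARIES AND THE CHF ITERATION

We work in $\mathbb R^d$ with any inner product. Fix $\kappa\in(0,1]$ and write
$$T=(1-\kappa)I+\kappa R,\qquad\text{so that}\quad \operatorname{Fix}T=\operatorname{Fix}R .$$
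The choice of $\kappa$ specifies the class on which global convergence is required, namely the maps for which $R$ is nonexpansive. For $\kappa=\frac12$ these are the FNE maps, and $R=2T-I$. For $\kappa=1$ they are all nonexpansive maps.

**Schemes and safety.** An *$n$-call scheme* is a rule $S$ of the form
$$x_0=z,\qquad x_k=z+\sum_{j<k}h_{kj}(Rx_j-x_j)\quad(1\le k\le n),\qquad S(z)=x_n, \tag{1}$$
with real constants $h_{kj}$ of either sign. This allows every fixed affine combination of earlier points and their images under $T$. The scheme is *safe* if $S^k(z)$ converges to a point of $\operatorname{Fix}R$ in every dimension, for every nonexpansive $R$ with a fixed point and every $z$.

**Assumption 1 (Linearization).** $T$ is differentiable at a fixed point $z^\star$, and $G=J_T(z^\star)$ has spectral radius $\rho\in(0,1)$. For each eigenvalue $\mu_j$ of $G$, the number $w_j:=1+(\mu_j-1)/\kappa$ satisfies $|w_j|\le1$.

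The $w_j$ are the eigenvalues of $J_R(z^\star)$, so the last condition holds whenever $R$ is nonexpansive. For $\kappa=1$ it holds for every differentiable map with $\rho<1$, nonexpansive or not.

**The CHF iteration.** Choose $n\ge2$, a real number $m\in[0,n]$, and $\gamma>0$. One step $\mathsf H=\mathsf H_{n,m,\gamma}$ is
$$y_0=z,\qquad y_k=\frac{z+kRy_{k-1}}{k+1}\quad(1\le k\le n-1),\qquad \mathsf H(z)=\frac{z-m(y-Ry)+\gamma y}{1+\gamma}, \tag{2}$$
where $y:=y_{n-1}$. Thus $n-1$ Halpern steps produce $y$, the residual at $y$ is used to correct $z$, and the corrected point is averaged with $y$. This is an $n$-call scheme, and its storage does not grow with $n$.

For $z^\star\in\operatorname{Fix}R$ define
$$D_m(x):=m\big(\|x-z^\star\|^2-\|Rx-z^\star\|^2\big)+m(n-m)\|x-Rx\|^2 .$$

**Proposition 1 (Descent inequality).** *If $R$ is nonexpansive and $z^\star\in\operatorname{Fix}R$, then for all $z$,*
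$$(1+\gamma)\|\mathsf H(z)-z^\star\|^2\le\|z-z^\star\|^2-D_m(y)+\gamma\|y-z^\star\|^2 . \tag{3}$$

**Theorem 1 (Global convergence).** *CHF is safe. Moreover, let $R$ be nonexpansive and $z^\star\in\operatorname{Fix}R$.*

*(a) If $D_m(x)\ge\gamma\|x-z^\star\|^2$ for all $x$, then $\|\mathsf H(z)-z^\star\|^2\le\|z-z^\star\|^2/(1+\gamma)$ for all $z$.*

*(b) If $\kappa=\frac12$ and $\|Tx-z^\star\|\le r\|x-z^\star\|$ for all $x$, with $r<1$, then (a) applies with $m=n-\frac12$ and $\gamma=(2n-1)(1-r^2)$.*

All proofs are in Appendix B.

## 3 LOCAL RATE ANALYSIS

The *filter* $P(w)$ of a scheme $S$ is its output at $z=1$ when $R$ is multiplication by $w$ on $\mathbb C\cong\mathbb R^2$. It is a real polynomial of degree at most $n$ with $P(1)=1$. Differentiating (1) gives $J_S(z^\star)=P(J_R(z^\star))$. The local factor of $S$ and the best safe factor are therefore
$$q(S):=\max_j|P(w_j)|,\qquad q_n(G):=\inf\{q(S): S\text{ is a safe $n$-call scheme}\}.$$
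The schemes in the infimum may be tuned to $G$. The *speedup* of $S$ is $\log q(S)/\log\rho^n$.

### 3.1 How fast can a safe scheme be?

Define
$$\ell_m(w):=m(1-|w|^2)+m(n-m)|1-w|^2,\qquad \Gamma_n(G):=\max_{0\le m\le n}\ \min_j\ \ell_m(w_j). \tag{4}$$
Since no $w_j$ equals $1$, we have $\Gamma_n(G)>0$.

**Theorem 2 (Two-sided bound on the best safe factor).** *Let Assumption 1 hold and $n\ge2$. Put $\Gamma=\Gamma_n(G)$ and let $m^\star$ be a maximizer in (4). Then*
$$1-\Gamma\ \le\ q_n(G)^2\ \le\ q(\mathsf H_{n,m^\star,\Gamma})^2\ \le\ \frac1{1+\Gamma}. \tag{5}$$
*If $\Gamma<1$, the speedup of any safe $n$-call scheme is at most $1/(1-\Gamma)$ times that of $\mathsf H_{n,m^\star,\Gamma}$.*

*Proof sketch (full proof in Appendix B).* The upper bound is Theorem 1(a) applied to each mode. For the lower bound, safety forces the filter into the set
$$\mathcal P_n:=\{P\in\mathbb R[w]:\ \deg P\le n,\ P(1)=1,\ |P(w)|\le1\text{ for }|w|\le1\}.$$
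The next lemma shows that the single number $P'(1)$ then limits the damping of all modes at once.

**Lemma 1 (Damping inequality).** *If $P\in\mathcal P_n$, then $m:=P'(1)$ lies in $[0,n]$, and*
$$1-|P(w)|^2\le m(1-|w|^2)+m(n-m)|1-w|^2\qquad\text{for all }|w|\le1. \tag{6}$$

### 3.2 Optimal parameters

Each $\ell_m(w_j)$ is a concave quadratic in $m$, so tuning CHF is a one-dimensional concave problem at every degree. For a single mode or conjugate pair, put $X=1-|w|^2$ and $Y=|1-w|^2$. Maximizing the quadratic gives
$$m^\star=\min\Big\{n,\ \frac n2+\frac X{2Y}\Big\},\qquad \Gamma_n=\begin{cases}(X+nY)^2/(4Y),&X\le nY,\\ nX,&X\ge nY.\end{cases}$$
These values remain optimal for a larger spectrum if the other modes satisfy $\ell_{m^\star}(w_j)\ge\Gamma_n$.

The lower bound in (5) is empty when $\Gamma\ge1$. In all cases, the exact optimum is the value of a convex problem with $n$ free coefficients.

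**Proposition 2 (Exact description of the optimum).** *The filters of safe $n$-call schemes form a dense subset of $\mathcal P_n$. Hence $q_n(G)=\min_{P\in\mathcal P_n}\max_j|P(w_j)|$.*

Requiring convergence for nonlinear maps therefore costs nothing in local rate beyond stability for linear maps of the plane.

### 3.3 The range of speedups in the FNE disk

From here through Section 3.4, let $\kappa=\frac12$, $\varepsilon:=1-\rho^2$ and $\vartheta:=\arccos\rho$. For $w=2\mu-1$ we have $(1-|w|^2)+\frac12|1-w|^2=2(1-|\mu|^2)$. Both $m$ and $2m(n-m)$ are at most $n^2/2$, so for $|w|\le1$,
$$\ell_{n-1/2}(w)=(2n-1)(1-|\mu|^2),\qquad \ell_m(w)\le n^2(1-|\mu|^2). \tag{7}$$
Consequently $(2n-1)\varepsilon\le\Gamma_n(G)\le n^2\varepsilon$. Theorem 2 is thus asymptotically exact as $\rho\to1$, uniformly over all FNE maps.

Two linear maps turn out to be extremal:
$$G_{\rm rot}:=\rho\operatorname{Rot}(\vartheta),\qquad G_{\rm mix}:=\operatorname{diag}(\rho,G_{\rm rot}),$$
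where $\operatorname{Rot}$ denotes a planar rotation. Both are FNE, since $2G_{\rm rot}-I=\operatorname{Rot}(2\vartheta)$.

**Proposition 3 (FNE guarantee and FNE cap).** *Let $T$ be FNE, let Assumption 1 hold, and let $n\ge2$.*

*(a) The scheme $\mathsf H_{n,\,n-1/2,\,(2n-1)\varepsilon}$, which uses no phase information, has $q^2\le1/(1+(2n-1)\varepsilon)$. Conversely, $q_n(G_{\rm mix})^2\ge1-(2n-1)\varepsilon$.*

*(b) If $n\vartheta\le\pi/2$, then $q_n(G)\ge\cos n\vartheta$, with equality for $G=G_{\rm rot}$.*

*Hence, as $\rho\to1$, the infimum and supremum of the optimal speedup over FNE maps with spectral radius $\rho$ tend to $2-1/n$ and $n$.*

Table 1 compares these constants with existing schemes of the same cost.

**Table 1:** Limiting speedup as $\rho\to1$, with $n$ calls per step.

| Scheme | On $G_{\rm mix}$ | On $G_{\rm rot}$ |
|---|---|---|
| Tuned $\alpha I+(1-\alpha)T^n$, $\alpha\in[0,1)$ (PAPF for $n=2$) | $1$ | $(n+1)^2/(4n)$ |
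| Halpern iteration on $R$, restarted every $n$ calls | $1$ | $(n+2)/3$ |
| CHF, optimal among safe schemes | $2-1/n$ | $n$ |

### 3.4 The exact minimax filter of degree two

**Proposition 4 (Two calls).** *For $\rho\in(0,1)$ let*
$$\mathsf M_\rho:=\frac{I+2(1-\rho)(1+2\rho)R+(1+2\rho)R^2}{4(1+\rho-\rho^2)},\qquad \bar q:=\frac{\rho^2}{1+\rho-\rho^2}<\rho^2 .$$
*This scheme is safe, and $q(\mathsf M_\rho)\le\bar q$ for every FNE map whose Jacobian at $z^\star$ has spectral radius at most $\rho$. If $\rho\ge\frac12$, every two-call scheme, safe or not, has $q\ge\bar q$ on $\operatorname{diag}(0,G_{\rm mix})$.*

So one explicit scheme beats $T^2$ on all FNE maps with spectral radius $\rho$, including those with real spectrum. The smallest factor that PAPF can reach on such a map is $2\rho^3/\sqrt{1+3\rho^2}$ (Zheng et al., 2027, Prop. 2). The inequality $\bar q<2\rho^3/\sqrt{1+3\rho^2}$ reduces to $8\rho^3+4\rho^4(1-\rho)>1+\rho$, which holds for $\rho\ge3/5$. In that range the worst case of $\mathsf M_\rho$ is better than the best case of PAPF. At $\rho=0.99$ its speedup is at least $1.49$, while that of PAPF is below $1.13$.

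## 4 ADAPTIVE PARAMETER SELECTION

One might try to beat Theorem 2 by changing the scheme from step to step, damping real modes at some steps and rotating modes at others. When all modes are slow, concavity in $m$ rules this out to first order.

**Proposition 5 (Switching).** *Let Assumption 1 hold, and suppose $\ell_m(w_j)\le L<1$ for all $j$ and all $m\in[0,n]$. For any safe $n$-call schemes with filters $P_1,\dots,P_K$,*
$$\max_j\prod_{k=1}^K|P_k(w_j)|^2\ge(1-L)^{K\Gamma_n(G)/L}.$$
*In particular, let $\kappa=\frac12$, $T=G_{\rm mix}$, $n^2\varepsilon<1$ and $z^0=(1,1,0)$. Then any $K$ such steps leave $\|z^K\|^2\ge(1-n^2\varepsilon)^{K(2n-1)/n^2}$.*

The bound holds for every sequence of safe schemes, so it covers selection from observed residuals. No such rule has a limiting speedup above $2-1/n$ on this instance.

## 5 CONCLUSION

To first order, the best local rate compatible with global convergence is the value of the scalar problem (4), and CHF achieves it at every degree. For FNE maps, two calls always suffice to improve on Picard iteration, and $n$ calls yield a limiting optimal speedup between $2-1/n$ and $n$.

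**Limitations.** The two sides of (5) are close only when $\Gamma_n$ is small. Otherwise Proposition 2 describes the optimum, but not in closed form. The lower bounds do not cover methods that carry memory between steps or use individually unsafe steps, such as Anderson acceleration. The rate guarantees require the spectrum or, for FNE maps, a bound on $\rho$. We report no experiments.

## A EXTENDED RELATED WORK

**Ingredients of CHF.** The inner loop is the iteration of Halpern (1967). Inequality (10) below is its standard potential estimate (Diakonikolas, 2020; Lieder, 2021; Park & Ryu, 2022). Correcting $z$ by a residual computed at an auxiliary point follows the extragradient pattern of Solodov & Svaiter (1999).

The filter of CHF is a convex combination of two known filters. One is the Lookahead filter $1-\frac mn+\frac mnw^n$ of $R$, which is not safe because it equals $1$ at every $n$th root of unity. The other is the Cesàro mean $\frac1n\sum_{k<n}w^k$. Our contribution is the combination, its rate, and the matching lower bound.

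**Polynomials bounded on the disk.** The bound $P'(1)\le n$ is Bernstein's inequality. It limits the stability disk of explicit Runge–Kutta methods (Jeltsch & Nevanlinna, 1978), and Jia et al. (2026) use it for residual lower bounds. For nonnegative coefficients, letting $w\to1$ along the circle in (6) gives the variance bound of Bhatia & Davis (2000). We have not seen (6) itself in the literature. For a dominant eigenvalue on the boundary of the FNE disk, Proposition 3(b) follows from a lemma of Riesz (1914); our proof covers the interior as well.

Lemma 2 below is the classical degree-one factorization of lossless filters (Vaidyanathan, 1993), also used in quantum signal processing (Haah, 2019). Proposition 2 is an analogue for explicit schemes of the realization theorem of Hairer & Türke (1984).

## B PROOFS OF MAIN RESULTS

For weights $b_k\ge0$ summing to one, we use the identity
$$\Big\|\sum_kb_kx_k\Big\|^2=\sum_kb_k\|x_k\|^2-\sum_{j<k}b_jb_k\|x_j-x_k\|^2. \tag{8}$$

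We also use the usual Fejér argument. A scheme $S$ is safe if there is $c>0$ such that, for every nonexpansive $R$,
$$\|S(z)-z^\star\|^2\le\|z-z^\star\|^2-c\|z-Rz\|^2\qquad\text{for all }z\text{ and all }z^\star\in\operatorname{Fix}R. \tag{9}$$
Indeed, the iterates are then bounded and their residuals tend to zero, so they have a cluster point in $\operatorname{Fix}R$. The distance to that point is nonincreasing and hence tends to zero.

**Proof of Proposition 1.** *Step 1 (Halpern potential).* Put $g_k=y_k-Ry_k$. We show that
$$E_k:=(k+1)\big[k\|g_k\|^2-2\langle g_k,z-y_k\rangle\big]\le0. \tag{10}$$
Clearly $E_0=0$. Nonexpansiveness of $R$ gives
$$\|g_k-g_{k-1}\|^2\le2\langle g_k-g_{k-1},\,y_k-y_{k-1}\rangle .$$
The recursion (2) gives
$$k(y_k-y_{k-1})=z-y_k-kg_{k-1},\qquad (k+1)(y_k-y_{k-1})=z-y_{k-1}-kg_{k-1}.$$
Multiply the inequality by $k(k+1)$ and substitute:
$$k(k+1)\|g_k-g_{k-1}\|^2\le2(k+1)\langle g_k,z-y_k-kg_{k-1}\rangle-2k\langle g_{k-1},z-y_{k-1}-kg_{k-1}\rangle .$$
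The terms in $\langle g_k,g_{k-1}\rangle$ cancel, and what remains is $E_k\le E_{k-1}$.

*Step 2 (correction).* Let $g=y-Ry$. By (10), $2\langle g,z-y\rangle\ge(n-1)\|g\|^2$. Also
$$2\langle g,y-z^\star\rangle=\|g\|^2+\|y-z^\star\|^2-\|Ry-z^\star\|^2 .$$
Adding these two relations bounds $2\langle g,z-z^\star\rangle$ from below, and we get
$$\|z-mg-z^\star\|^2=\|z-z^\star\|^2-2m\langle g,z-z^\star\rangle+m^2\|g\|^2\le\|z-z^\star\|^2-D_m(y).$$
The point $\mathsf H(z)$ is a convex combination of $z-mg$ and $y$, so (8) gives (3). □

**Proof of Theorem 1.** For $1\le k\le n-1$ we have
$$\|y_k-z^\star\|^2\le\|z-z^\star\|^2-\frac{\|z-Rz\|^2}{2(k+1)} .$$
For $k=1$ this follows from (8), since $y_1=(z+Rz)/2$. The induction step follows from $(k+1)\|y_k-z^\star\|^2\le\|z-z^\star\|^2+k\|y_{k-1}-z^\star\|^2$.

Insert the case $k=n-1$ into (3) and use $D_m\ge0$. This gives (9) with $c=\gamma/(2n(1+\gamma))$, so CHF is safe.

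Part (a) is immediate from (3). For (b), apply (8) to $Tx=(x+Rx)/2$ to obtain
$$D_{n-1/2}(x)=(2n-1)\big(\|x-z^\star\|^2-\|Tx-z^\star\|^2\big)\ge(2n-1)(1-r^2)\|x-z^\star\|^2 .\qquad\square$$

**Lemma 2 (Degree-one factorization).** *Let $P\in\mathcal P_n$. There are real unit vectors $u_k=(c_k,s_k)^\top$, $1\le k\le n$, such that the recursion*
$$\begin{pmatrix}A_0\\B_0\end{pmatrix}=\begin{pmatrix}1\\0\end{pmatrix},\qquad \begin{pmatrix}A_k\\B_k\end{pmatrix}=\big(I+(w-1)u_ku_k^\top\big)\begin{pmatrix}A_{k-1}\\B_{k-1}\end{pmatrix} \tag{11}$$
*ends with $A_n=P$. Moreover, $|A_k(w)|^2+|B_k(w)|^2\le1$ for $|w|\le1$.*

*Proof.* The Fejér–Riesz theorem (Szegő, 1975, §1.2) states that a nonnegative cosine polynomial of degree at most $n$ equals $|Q(e^{i\phi})|^2$ for a real polynomial $Q$ of degree at most $n$. Apply it to $1-|P(e^{i\phi})|^2$. Then $V=(P,Q)^\top$ has unit norm on the unit circle, and $V(1)=(1,0)^\top$.

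Let $V=\sum_{j\le k}v_jw^j$ be any real vector polynomial with these two properties, where $k\ge1$. The coefficient of $w^k$ in $V(1/w)^\top V(w)=1$ gives $v_0^\top v_k=0$. Hence there is a unit vector $u$ with $u^\top v_0=0$ and $v_k\in\mathbb Ru$. Then
$$\widetilde V:=(I-uu^\top)V+w^{-1}uu^\top V$$
is a polynomial of degree at most $k-1$ with the same two properties, and $V=(I+(w-1)uu^\top)\widetilde V$. After $n$ such reductions we reach the constant $(1,0)^\top$.

Each factor is a normal matrix with eigenvalues $1$ and $w$, which gives the last claim. □

In coordinates, (11) reads
$$\begin{aligned}A_k&=(s_k^2+c_k^2w)A_{k-1}+(w-1)c_ks_kB_{k-1},\\ B_k&=(w-1)c_ks_kA_{k-1}+(c_k^2+s_k^2w)B_{k-1}.\end{aligned} \tag{12}$$

**Proof of Lemma 1.** Since $A_k(1)=1$ and $B_k(1)=0$, differentiating (12) gives $A_k'(1)=A_{k-1}'(1)+c_k^2$. Thus
$$m=\sum_kc_k^2,\qquad n-m=\sum_ks_k^2,$$
and $m\in[0,n]$.

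Fix $|w|\le1$. Put $t_k=|c_ks_k|$ and $\sigma_k=t_1+\dots+t_k$, with $\sigma_0=0$. The second line of (12) gives $|B_k|\le|B_{k-1}|+|1-w|t_k$, so
$$|B_k|\le|1-w|\,\sigma_k .$$
Let $\beta_k=s_k^2+c_k^2w$. Then $|\beta_k|\le1$, and by (8),
$$1-|\beta_k|^2=c_k^2(1-|w|^2)+t_k^2|1-w|^2 .$$
Because $|\beta_kA_{k-1}|\le1$, the first line of (12) gives
$$|A_k|^2\ge|\beta_k|^2|A_{k-1}|^2-2|1-w|t_k|B_{k-1}|\ge|A_{k-1}|^2-(1-|\beta_k|^2)-2t_k\sigma_{k-1}|1-w|^2 .$$
Since $t_k^2+2t_k\sigma_{k-1}=\sigma_k^2-\sigma_{k-1}^2$, this becomes
$$|A_{k-1}|^2-|A_k|^2\le c_k^2(1-|w|^2)+(\sigma_k^2-\sigma_{k-1}^2)|1-w|^2 .$$
Summing over $k$ yields $1-|P(w)|^2\le m(1-|w|^2)+\sigma_n^2|1-w|^2$. Finally, Cauchy–Schwarz gives $\sigma_n^2\le\sum_kc_k^2\sum_ks_k^2=m(n-m)$. □

**Proof of Theorem 2.** *Lower bound.* Let $S$ be safe, with filter $P$. For $|w|\le1$, multiplication by $w$ is nonexpansive on $\mathbb C$, and the iterates of $S$ from $1$ are $P(w)^k$. They converge, so $|P(w)|\le1$. Thus $P\in\mathcal P_n$. With $m=P'(1)$, Lemma 1 gives
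$$1-q(S)^2=\min_j\big(1-|P(w_j)|^2\big)\le\min_j\ell_m(w_j)\le\Gamma .$$

*Upper bound.* CHF is safe, which gives the middle inequality in (5). If $R$ is multiplication by $w_j$ and $z^\star=0$, then $D_m(x)=\ell_m(w_j)|x|^2$. Theorem 1(a) at $z=1$ therefore shows that
$$q(\mathsf H_{n,m,\gamma})^2\le\frac1{1+\gamma}\qquad\text{whenever }0<\gamma\le\min_j\ell_m(w_j). \tag{13}$$
Take $m=m^\star$ and $\gamma=\Gamma$.

*Speedups.* For $\Gamma<1$, the ratio of the two speedups is at most $-\log(1-\Gamma)/\log(1+\Gamma)$. This is at most $1/(1-\Gamma)$, because $-(1-\Gamma)\log(1-\Gamma)\le\Gamma-\Gamma^2/2\le\log(1+\Gamma)$. □

**Proof of Proposition 2.** We have just seen that safe filters lie in $\mathcal P_n$, which is compact and convex. Given $P\in\mathcal P_n$, take the unit vectors of Lemma 2 and perturb them so that every $c_k\neq0$. This changes $A_n$ by an arbitrarily small amount. Starting from $(\xi_0,\zeta_0)=(z,0)$, set
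$$v_k=\xi_{k-1}+\frac{s_k}{c_k}\zeta_{k-1},\qquad \xi_k=\xi_{k-1}+c_k^2(Rv_k-v_k),\qquad \zeta_k=\zeta_{k-1}+c_ks_k(Rv_k-v_k).$$
When $R$ is multiplication by $w$, this is (11). So $z\mapsto\xi_n$ is an $n$-call scheme with filter $A_n$.

Now let $R$ be nonexpansive and $z^\star\in\operatorname{Fix}R$. Step $k$ leaves $-s_k(\xi-z^\star)+c_k\zeta$ unchanged. It changes $c_k(\xi-z^\star)+s_k\zeta$ from $c_k(v_k-z^\star)$ to $c_k(Rv_k-z^\star)$. The squared norms of these two combinations sum to $\|\xi-z^\star\|^2+\|\zeta\|^2$, which therefore does not increase. Hence $\|\xi_n-z^\star\|\le\|z-z^\star\|$.

Since $v_1=z$, the scheme $S(z)=(1-\eta)\xi_n+\frac\eta2(z+Rz)$ needs no further call. For $\eta\in(0,1)$ it satisfies (9) with $c=\eta/4$, and its filter tends to $A_n$ as $\eta\to0$. □

**Proof of Proposition 3.** *Part (a).* The upper bound follows from (7) and (13).

If $\rho<1-1/n$, then $(2n-1)\varepsilon>1$ and the lower bound is trivial. Suppose $\rho\ge1-1/n$. The modes of $G_{\rm mix}$ are $w=2\rho-1$ and $w=e^{\pm2i\vartheta}$. For $m\le n-\frac12$,
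$$\partial_m\ell_m(2\rho-1)=4(1-\rho)\big[\rho+(n-2m)(1-\rho)\big]\ge0 .$$
For $m\ge n-\frac12$, the function $\ell_m(e^{2i\vartheta})=4m(n-m)\varepsilon$ is decreasing. By (7), both equal $(2n-1)\varepsilon$ at $m=n-\frac12$. Hence
$$\Gamma_n(G_{\rm mix})=(2n-1)\varepsilon\qquad\text{for }\rho\ge1-1/n, \tag{14}$$
and Theorem 2 gives the lower bound.

*Part (b), Step 1 (notation).* Let $\mu$ be an eigenvalue of $G$ with $|\mu|=\rho$, and let $w=2\mu-1$. Put
$$\delta=|1-\mu|,\qquad \tau=\operatorname{Re}\big(\bar\mu(1-\mu)\big)=\operatorname{Re}\mu-\rho^2 .$$
From $|w|\le1$ and $\operatorname{Re}\mu\le\rho$ we get $0\le\tau\le\rho(1-\rho)$. Expanding $|\mu+(1-\mu)|^2=1$ gives
$$\delta^2+2\tau=\sin^2\vartheta .$$
Let $P\in\mathcal P_n$, and set $a_k=s_k^2-c_k^2$ and $b_k=2c_ks_k$, so that $a_k^2+b_k^2=1$. The first line of (12) becomes
$$A_k=\big(\mu+a_k(1-\mu)\big)A_{k-1}-b_k(1-\mu)B_{k-1}.$$
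Taking the component along $\mu$ gives $|\mu+a_k(1-\mu)|\ge\rho-|a_k|\tau/\rho\ge2\rho-1$. This is positive because $\rho\ge\cos(\pi/4)$.

*Step 2 (degree two).* We have $|A_1|\ge\rho-\tau/\rho$ and $|B_1|\le\delta$. Therefore
$$|A_2|\ge(\rho-\tau/\rho)^2-\delta^2\ge\rho^2-2\tau-\delta^2=\cos2\vartheta .$$

*Step 3 (induction).* Let $3\le k\le n$ and $\psi=(k-1)\vartheta\in[\vartheta,\pi/2)$. Suppose $|A_{k-1}|\ge\cos\psi$. Then $|B_{k-1}|\le\sin\psi$ by Lemma 2, and Cauchy–Schwarz gives
$$|A_k|\ge\Big(\rho-\frac{|a_k|\tau}\rho\Big)\cos\psi-|b_k|\delta\sin\psi\ge\rho\cos\psi-\Big(\frac{\tau^2\cos^2\psi}{\rho^2}+\delta^2\sin^2\psi\Big)^{1/2}.$$
Since $\cos\psi\le\rho$ and $\tau\le\sin^2\vartheta\le\sin^2\psi$, the first term under the root is at most $2\tau\sin^2\psi$. The root is thus at most $\sin\vartheta\sin\psi$, and $|A_k|\ge\cos(\psi+\vartheta)$. This proves $|P(w)|\ge\cos n\vartheta$.

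*Sharpness and limits.* As $\gamma\to0$, the filter of the safe scheme $\mathsf H_{n,n/2,\gamma}$ tends to $(1+w^n)/2$. Its modulus at $w=e^{\pm2i\vartheta}$ is $\cos n\vartheta$, which gives equality for $G_{\rm rot}$. The limits of the speedups follow from $\log\rho^{2n}\sim-n\varepsilon$ and $\log\cos^2n\vartheta\sim-n^2\varepsilon$. □

**Derivation of Table 1.** On the real mode $\mu=\rho$, the first scheme has factor at least $\rho^n$, with equality at $\alpha=0$. On $\mu=\rho e^{i\vartheta}$ we have $|1-\mu|^2=\varepsilon$, so (8) gives, uniformly in $\alpha$,
$$1-|\alpha+(1-\alpha)\mu^n|^2=\big[(1-\alpha)n+\alpha(1-\alpha)n^2+o(1)\big]\varepsilon .$$
The maximum of the bracket tends to $(n+1)^2/4$.

The second scheme has filter $\frac1{n+1}\sum_{k\le n}w^k$. At $w=2\rho-1$ this equals $1-n(1-\rho)+O(\varepsilon^2)$. At $w=e^{2i\vartheta}$ its modulus is $1-n(n+2)\vartheta^2/6+O(\vartheta^4)$.

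The third row follows from Theorem 2, (14), and $\Gamma_n(G_{\rm rot})=n^2\varepsilon$. □

**Proof of Proposition 4.** *Safety.* The coefficients $b_0,b_1,b_2$ of $I,R,R^2$ are positive and sum to one. So (8) gives (9) with $c=b_0b_1$.

*Upper bound.* In the variable $\lambda=(1+w)/2$, the filter is
$$p(\lambda)=\bar q\,\Big[1+\frac{1+2\rho}{\rho^2}\,\lambda(\lambda-\rho)\Big].$$
Thus $p(0)=p(\rho)=\bar q$. At $\mu=\rho e^{i\vartheta}$, write $1+2\rho=1+e^{i\vartheta}+e^{-i\vartheta}$ to get
$$p(\mu)=\bar q\,\big[1+(1+e^{i\vartheta}+e^{2i\vartheta})(e^{i\vartheta}-1)\big]=\bar q\,e^{3i\vartheta}.$$

The spectrum lies in the lens $\{|\lambda|\le\rho,\ |2\lambda-1|\le1\}$. Its boundary consists of two arcs joining $\mu$ and $\bar\mu$: an arc of $|\lambda|=\rho$ through $\rho$, and an arc of $|w|=1$ through $\lambda=0$.

For real coefficients with $a_0a_2\ge0$, the function $|a_0+a_1x+a_2x^2|^2$ on a circle $|x|=\text{const}$ is a convex quadratic in $\operatorname{Re}x$. Apply this with $x=\lambda$ on the first arc and $x=w$ on the second. It shows that $|p|$ attains its boundary maximum at one of $0,\rho,\mu$. By the maximum principle, $|p|\le\bar q$ on the lens.

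*Lower bound.* Every real polynomial $f$ of degree at most two satisfies
$$\rho^2(1+2\rho)f(1)=(2\rho-1)(1-\rho^2)f(0)+(1+\rho)f(\rho)+\operatorname{Re}\big(e^{-3i\vartheta}f(\mu)\big).$$
To check this, take $f=1,\lambda,\lambda^2$ and use $\cos2\vartheta=2\rho^2-1$ and $\cos3\vartheta=4\rho^3-3\rho$.

For $\rho\ge\frac12$, the three weights $(2\rho-1)(1-\rho^2)$, $1+\rho$ and $1$ are nonnegative, and they sum to $(1+2\rho)(1+\rho-\rho^2)$. Hence $f(1)=1$ implies $\max\{|f(0)|,|f(\rho)|,|f(\mu)|\}\ge\bar q$. □

**Proof of Proposition 5.** Let $m_k=P_k'(1)$ and let $\bar m$ be the mean of $m_1,\dots,m_K$. Choose $j$ with $\ell_{\bar m}(w_j)\le\Gamma_n(G)$. Concavity in $m$ gives $\sum_k\ell_{m_k}(w_j)\le K\Gamma_n(G)$.

By concavity of the logarithm, $1-x\ge(1-L)^{x/L}$ for $0\le x\le L$. Lemma 1 now gives
$$\prod_k|P_k(w_j)|^2\ge\prod_k\big(1-\ell_{m_k}(w_j)\big)\ge(1-L)^{K\Gamma_n(G)/L}.$$

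For $G_{\rm mix}$, (7) allows $L=n^2\varepsilon$. The condition $n^2\varepsilon<1$ implies $\rho\ge1-1/n$, so (14) applies. The claim follows because
$$\|z^K\|^2=\prod_k|P_k(2\rho-1)|^2+\prod_k|P_k(e^{2i\vartheta})|^2 .\qquad\square$$
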